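# Welfare with Probability One in Cloud Auctions: A Safe Decomposition Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Randomized auctions built on LP decomposition approximate social welfare only on average, and may well allocate nothing. This work removes that risk for auctions of virtual machine (VM) bundles under dynamic provisioning. Let there be $t$ resource types, let every capacity be at least $\Lambda$ times a public bound on the demand of one bundle, and let $B=\lfloor\Lambda\rfloor\ge1$. For explicit XOR bids we design an auction that is truthful in expectation, runs in expected polynomial time, and is an $O(t^{1/B})$-approximation in *every* outcome. For $t$ goods with $B$ copies each and at most one copy per bundle, the ratio is $O(t^{1/(B+1)})$, whose exponent is optimal for fixed $B$ unless NP = ZPP. For $B\ge2$ both bounds extend to arbitrary monotone valuations accessed by size-restricted demand queries. For single copies, such queries give $O(\sqrt t\log 2U)$ if nonzero values for the grand bundle lie in $[1,U]$. If $\Lambda\ge96\ln(2t)/\varepsilon^2$, every outcome of a second auction attains $1-\varepsilon$ of the optimum. The key technique is a decomposition that reproduces every winning probability exactly while placing a valuable core in each allocation.**

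## I. INTRODUCTION

A cloud provider that assembles VMs after collecting bids runs a combinatorial auction with packing constraints. Zhang, Li and Wu [1] showed how to make such an auction truthful and computationally efficient. Following Lavi and Swamy [2], they compute a fractional VCG outcome, divide it by a factor $\alpha$, and write the result as a lottery over feasible allocations.

The welfare guarantee of this method concerns the mean of the lottery, whereas the provider has to live with one draw. With a single bidder, the auction of [1] leaves the whole cloud idle with probability $1-1/\alpha$. The usual remedy for a randomized algorithm is to run it repeatedly and keep the best result. In an auction this changes the winning probabilities and can destroy truthfulness.

Deterministic auctions carry no such risk, but for users with several alternative bids their known guarantees are much weaker. This raises a basic question. *Must a truthful auction gamble with welfare in order to match the best approximation algorithms?*

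We show that it need not. Our auctions are truthful in expectation, and their welfare guarantees hold for every outcome of their coins. Tab. I compares them with earlier work in the standard model of $t$ goods with $B$ copies each.

TABLE I
APPROXIMATION RATIOS OF TRUTHFUL AUCTIONS FOR MULTI-MINDED USERS

| Supply | Earlier, in every outcome | Earlier, on average [2] | This work, in every outcome |
|---|---|---|---|
| $B=1$ | $O(t/\log t)$ [3] | $O(\sqrt t)$ | $O(\sqrt t)$ for XOR bids; $O(\sqrt t\log 2U)$ for oracles with values in $[1,U]$ |
| $B\ge2$ | $O(Bt^{1/(B-2)})$ for $B\ge3$ [4] | $O(t^{1/(B+1)})$ | $O(t^{1/(B+1)})$ |
| $B=\Omega(\varepsilon^{-2}\log 2t)$ | $O(\log t)$ [4] | $1+\varepsilon$ | $1+\varepsilon$ |

A better decomposition of the Lavi–Swamy probabilities is not enough, as Sec. III shows. The probabilities themselves have to change, and our design has three parts.

First, bundles that could block all valuable users are removed from the LP and served by a deterministic branch. Second, the lottery is used only if its expected welfare exceeds that of every allocation with two winners. This forces the LP value to be spread over enough bids to supply every outcome. Third, each outcome is built in two layers. A *core* supplies the welfare and uses at most each bid's prescribed probability. A *filler* is placed around the core and then thinned, so that all probabilities become exact.

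The construction is not specific to VMs. It applies to packing problems whose relaxation has a suitable greedy contention resolution scheme (Theorem 2). We have not optimized its constants, which are large.

Sec. II reviews earlier work and Sec. III presents the model. Sec. IV develops the decomposition, and Sec. V turns it into an auction. Sec. VI treats large resource pools, and single copies with oracle access. Sec. VII concludes.

## II. PREVIOUS LITERATURE

Lavi and Swamy [2], building on Carr and Vempala [5], convert an algorithm that verifies an integrality gap into an auction that is truthful in expectation. Their ratios appear in Tab. I. For fixed $B$, the exponent $1/(B+1)$ cannot be improved in polynomial time unless NP = ZPP [4]. Zhang et al. [1] brought the method to dynamic VM provisioning, with a ratio near $e$ for large pools and one bid per user.

The probability of failure has been studied for universally truthful auctions with single copies. Dobzinski, Nisan and Schapira [6] obtain $O(\sqrt t)$ with any fixed probability below one. Dobzinski [7] makes the failure probability polynomially small. Their incentive guarantee is stronger than ours. A universally truthful auction that never fails would be a deterministic one after fixing its coins.

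Deterministic auctions do well for single-minded users [8], [9]. They also admit a PTAS for explicit bids when the number of goods is constant [10], so our results matter when $t$ is part of the input, for example when resources are indexed by site and time slot. For general multi-minded users, the best published deterministic ratios that we know are those of [3], [4]. See [11] for a recent account of this gap.

Combining guarantees before and after a lottery is a familiar goal in fair division [12], including under truthfulness in expectation [13]. We are not aware of a corresponding result for the ratios of [2].

Several of our tools are known. We maximize over a fixed range of lotteries [14], take the better of two ranges [15], and enumerate a few winners [10], [16]. Greedy online contention resolution schemes are due to Feldman, Svensson and Zenklusen [17]. The new ingredients are the core-and-filler decomposition and the choice of a range whose maximizer always admits it.

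## III. SYSTEM MODEL AND PRELIMINARIES

The provider owns $c_k$ units of resource $k$, for $1\le k\le t$. One VM of type $j$ consumes $r_j^k$ units, and a bundle $S$ contains $n_j^S$ such VMs. The provider announces caps $R_k\le c_k$ and sells only *admissible* bundles, those with $\sum_j n_j^Sr_j^k\le R_k$ for all $k$. Put

$$\Lambda=\min_k c_k/R_k,\qquad B=\lfloor\Lambda\rfloor,\qquad a_k(S)=\frac{\Lambda}{c_k}\sum_j n_j^Sr_j^k\in[0,1].$$

Each of $n$ users has a monotone valuation $v_i$ on admissible bundles, with $v_i(\emptyset)=0$, and maximizes expected value minus payment. An *option* is a pair $e=(i,S)$. Its value is $v_e=v_i(S)$ and its demands are $a_k(e)=a_k(S)$.

Under dynamic provisioning, a set of options is feasible if it has at most one option per user and total demand at most $\Lambda$ on each resource. Let OPT be the largest value of a feasible set. The LP relaxation is

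$$\text{maximize}\ \sum_e v_ex_e \tag{1}$$

subject to:

$$\sum_{e\text{ of user }i}x_e\le1\quad\forall i,\qquad \sum_e a_k(e)x_e\le\Lambda\quad\forall k,\qquad x\ge0.$$

In the *unit case*, $\Lambda=B$ and the bundles are the subsets of $t$ goods, so all demands are 0 or 1. A demand is *big* if it exceeds $1/2$.

We consider two input models, both with rational data.

- With *XOR bids*, a user lists bundles and values. Any bundle is worth the highest listed value of a sub-bundle.
- With *oracle access*, a user is given resource prices and a number $D$. It returns a most profitable bundle, and its value, among those with fewer than $D$ big demands. For $D=t+1$ this is an ordinary demand query.

In both models, LP (1) restricted to bundles with fewer than $D$ big demands can be solved in polynomial time, with a solution of polynomial support. For XOR bids only the listed bundles are needed. For oracles, the queries separate the dual [2].

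**Definition** *An auction is a* sure $\alpha$-approximation *if, under truthful reports, every allocation it can output is feasible and has value at least $\mathrm{OPT}/\alpha$. It is* ex post individually rational *if a truthful user always pays between zero and the value it receives.*

Incentives depend only on the winning probabilities. The following form of the VCG argument is standard [2], [14].

**Lemma 1.** *Let $\mathcal D$ be a set of pairs $(q,\pi)$, fixed before bidding, where $q\ge0$ is indexed by options and $\pi$ is a number. Suppose an auction selects a pair maximizing $v\cdot q-\pi$ for the reported $v$, and outputs a feasible set containing each $e$ with probability exactly $q_e$. Then payments computed from $n$ further maximizations make it truthful in expectation and ex post individually rational.*

*Proof:* Let $\Phi(v)$ be the maximum. Let $v_{-i}$ be $v$ with the values of user $i$ set to zero, and let $w_i$ be that user's expected reported value. Set

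$$\Pi_i=\Phi(v_{-i})-(\Phi(v)-w_i).$$

The selected pair scores $\Phi(v)-w_i$ under $v_{-i}$, and $\Phi(v)\ge\Phi(v_{-i})$. Hence $0\le\Pi_i\le w_i$. Charge the fraction $\Pi_i/w_i$ of the reported value of the bundle received, or zero if $w_i=0$.

The expected payment is $\Pi_i$. The user's expected utility is therefore the score of the selected pair, evaluated with its true valuation, minus $\Phi(v_{-i})$. A truthful report maximizes this. □

**Example.** Consider the unit case with $B=1$ and $s$ disjoint triangles of goods. For each edge, one user bids 1 for its two endpoints together with a private good. One more user bids $\iota\in(0,1)$ for all $3s$ private goods. The unique optimum of (1) gives each bid weight $1/2$. The last bid conflicts with all the others. So *every* lottery whose probabilities are a positive multiple of this optimum sometimes has welfare $\iota$, although $\mathrm{OPT}=s$.

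## IV. A SAFE DECOMPOSITION ALGORITHM

This section sets incentives aside. Let $\mathcal I$ be a downward-closed family of feasible sets of options that contains all singletons of its ground set. Let $P$ be a convex, downward-closed subset of the unit cube that contains the indicator vectors of $\mathcal I$.

### A. Greedy Schemes

Fix $\gamma=1/30$. Given a nonempty downward-closed family $\mathcal F\subseteq\mathcal I$ and a set $R$, call an option $e$ *selectable against $R$* if $T\cup\{e\}\in\mathcal F$ for every $T\subseteq R$ with $T\in\mathcal F$. This property depends only on $R\setminus\{e\}$, and it is preserved when $R$ shrinks.

**Definition** *$P$ has a* greedy scheme at scale $b\in(0,\gamma]$ *if, for every $z\in bP$, one can compute in polynomial time a membership test for a family $\mathcal F$ with the following property. If $R$ contains each option $e$ independently with probability $z_e$, then each option in the support of $z$ is selectable against $R$ with probability at least $1-\gamma$.*

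In the terminology of [17], this is a deterministic $(b,1-\gamma)$-selectable greedy scheme. The definition implies that $\{e\}\in\mathcal F$ for every $e$ in the support of $z$.

For VM auctions, define

$$\rho=\begin{cases}\lceil t^{1/(B+1)}\rceil&\text{in the unit case,}\\ \lceil t^{1/B}\rceil&\text{otherwise.}\end{cases}$$

An option is *light* if it has fewer than $t/\rho$ big demands, and *heavy* otherwise. Sub-bundles of light bundles are light.

**Lemma 2.** *The polytope of LP (1), restricted to light options, has a greedy scheme at scale $b=\gamma/(24\rho)$.*

The proof is in Appendix A.

### B. Cores and Fillers

Let $x\in P$ have support of size $N$, and put $\sigma=b/5$ and $q=\sigma x$. Only options in this support are used below. Given a target $g>0$, call $e$ *large* if $v_e\ge g$ and *small* otherwise. Let $\beta$ be the sum of $q_e$ over the large options.

To *add a set greedily* means to scan its members and insert each one that keeps the current set in $\mathcal F$. Algorithm 1 builds a table whose rows have weights summing to one. Each row holds a core $Y$ and a feasible set $T\supseteq Y$.

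---

**Algorithm 1** Safe Decomposition

---

1. Set $r_e=2q_e+2\sigma/N$ and $M=\lceil(N/\sigma)^2\ln(4N)\rceil$. Obtain $\mathcal F$ for $z=q+r$.
2. **Create the cores.**
   - *Case A: $\beta\ge1$.* For each large $e$, create $M$ rows with core $\{e\}$, each of weight $q_e/(\beta M)$.
   - *Case B: $\beta<1$.* Create $M$ rows of weight $1/M$. For each row, draw a set $R_1$ containing every small option with $q_e\ge1/N$ independently with probability $q_e/4$. Add $R_1$ greedily to $\emptyset$ to obtain $Y$. Redraw until $v(Y)\ge g$.
3. **Add the fillers.** For each row, draw $R_2$ containing every $e$ independently with probability $r_e$. Add $R_2$ greedily to $Y$ to obtain $T$.
4. **Verify.** Let $p_e$ be the weight of the rows with $e\in Y$, and $p'_e$ the weight of those with $e\in T\setminus Y$. Unless $p_e\le q_e\le p_e+p'_e$ for all $e$, discard the table and return to step 2.
5. **Draw.** Select a row according to its weight. Keep $Y$, and keep each $e\in T\setminus Y$ independently with probability $(q_e-p_e)/p'_e$.

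---

**Theorem 1.** *Suppose that $P$ has a greedy scheme at scale $b$, and that*

$$\beta\ge1\qquad\text{or}\qquad\sum_{e\text{ small}}v_eq_e\ge65g. \tag{2}$$

*Then Algorithm 1 runs in expected time polynomial in the input size and $1/b$. Its output always belongs to $\mathcal I$, always has value at least $g$, and contains each $e$ with probability exactly $q_e$.*

The proof is in Appendix B. Sampling error affects only the running time, because step 5 corrects the probabilities of whichever table passes step 4.

## V. AN AUCTION WITH A SURE WELFARE GUARANTEE

### A. The Two Branches

It remains to ensure (2) without harming incentives. Comparing the lottery with the highest single bid does not do so. Near a tie between the two, the large options may have total probability slightly below one, while the small options are worth too little to cover the remaining outcomes. Comparing with the best *two* compatible bids supplies the missing slack.

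Let $\mathcal R$ be a fixed family of feasible allocations that contains every member of $\mathcal I$ with at most two options.

---

**Algorithm 2** The Auction

---

1. Find the best allocation in $\mathcal R$, and let $V$ be its value.
2. Find $x$ maximizing $v\cdot x$ over $P$. Put $q=\sigma x$ and $W=v\cdot q$.
3. If $V\ge W$, output the allocation of step 1. Otherwise run Algorithm 1 with $g=W/140$.
4. Charge the payments of Lemma 1.

---

**Theorem 2.** *Suppose that $P$ has a greedy scheme at scale $b$, and that steps 1 and 2 take polynomial time. Then Algorithm 2 is truthful in expectation and ex post individually rational, and it runs in expected time polynomial in the input size and $1/b$. Every outcome has welfare at least $\max\{V,W\}/140$, and hence at least $b/700$ times the optimum over $P$.*

*Proof:* Suppose that $V<W$. We verify (2).

Let $H$ consist of the options in the support of $x$ with value above $W/2$. No two of them form a member of $\mathcal I$, and each has value below $W$.

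If $H$ is nonempty, fix $e\in H$ and apply the greedy scheme to $z=bx=5q$. The option $e$ is selectable only if no other member of $H$ is sampled. Therefore

$$1-\gamma\le\prod_{f\in H\setminus\{e\}}(1-z_f)\le\exp\Big(-\sum_{f\in H\setminus\{e\}}z_f\Big).$$

The sum on the right is thus at most $2\gamma$. Also $z_e\le b\le\gamma$. Hence $\sum_{f\in H}q_f\le3\gamma/5=0.02$, and $H$ contributes at most $0.02W$ to $v\cdot q$.

If $\beta<1$, the large options outside $H$ contribute at most $W/2$. The small options then contribute at least $0.48W\ge65g$. So (2) holds, and Theorem 1 gives the welfare bound. When $V\ge W$ the bound is immediate.

In both branches, the vector of winning probabilities maximizes reported welfare over a fixed set, namely $\sigma P$ together with the indicator vectors of $\mathcal R$. Lemma 1 applies with $\pi=0$. □

### B. The VM Auction

**Theorem 3.** *For XOR bids and every $B\ge1$, there is an auction that is truthful in expectation, is ex post individually rational, and runs in expected polynomial time. It is a sure $O(t^{1/B})$-approximation, and a sure $O(t^{1/(B+1)})$-approximation in the unit case. For $B\ge2$ the same holds with oracle access. The implied constants are absolute.*

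*Proof:* Apply Theorem 2 to the polytope of Lemma 2, for which $1/\sigma=3600\rho$. Let $\mathcal R$ consist of all feasible allocations with at most $\max\{B,2\}$ winners, light or heavy.

If $B\ge2$, any $B$ admissible bundles fit together. Step 1 then gives their favorite bundles to the $B$ users with the highest values, which takes one query per user. If $B=1$, step 1 enumerates single bids and pairs of bids.

Consider an optimal allocation. Its light options form a point of $P$, so their value is at most $W/\sigma$.

Each resource carries fewer than $2\Lambda\le4B$ big demands, and each heavy option has at least $t/\rho$ of them. So there are at most $4B\rho$ heavy winners. The $B$ most valuable of these, or all of them if there are fewer, form a member of $\mathcal R$. The heavy options are therefore worth at most $4\rho V$. Altogether,

$$\mathrm{OPT}\le W/\sigma+4\rho V=O(\rho)\cdot\max\{V,W\}. \tag{3}$$

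Theorem 2 completes the proof. □

## VI. TWO FURTHER REGIMES

### A. Large Resource Pools

A sure guarantee of $1-\varepsilon$ rules out scaling the probabilities down, since a user who holds half of the welfare must always win. We shrink the capacities instead, and decompose the LP optimum itself.

**Theorem 4.** *Let $\varepsilon\in(0,1)$ and $\Lambda\ge96\ln(2t)/\varepsilon^2$. With XOR bids or ordinary demand queries, there is an auction that is truthful in expectation, is ex post individually rational, and runs in expected polynomial time. Every outcome has welfare at least $(1-\varepsilon)\mathrm{OPT}$.*

*Proof:* Solve (1) with capacity $\Lambda'=(1-\varepsilon/2)\Lambda$. Let $x$ be a basic optimal solution and $L$ its value, so that $L\ge(1-\varepsilon/2)\mathrm{OPT}$. Treat each user's unused probability as an empty option. At most $n+t$ variables are positive, so at most $t$ users have more than one option in the support.

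A *rounding* $y$ selects one support option for each user. Call it *balanced* if its load on every resource differs from that of $x$ by at most $\varepsilon\Lambda/2$. A balanced rounding is feasible.

Let $(u,p)$ be an optimal dual solution. By complementary slackness, every support option $e$ of user $i$, including the empty one, satisfies $v_e=u_i+\sum_kp_ka_k(e)$. Also $\Lambda'\sum_kp_k\le L$. Every balanced rounding therefore has value at least

$$L-\frac{\varepsilon\Lambda}{2}\sum_kp_k\ \ge\ \frac{1-\varepsilon}{1-\varepsilon/2}\,L\ \ge\ (1-\varepsilon)\mathrm{OPT}.$$

By Lemma 1, it suffices to write $x$ as a convex combination of balanced roundings.

We first show how to find, for any signed weight vector $w$, a balanced $y$ with $Z=w\cdot(y-x)\ge0$. Each user independently takes its support option of largest weight with probability $1/t$, and otherwise draws an option according to $x$.

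Let $\Delta\ge0$ be the largest possible value of $Z$. Then $\mathbb E Z=\Delta/t$. If $\Delta>0$, this gives $\Pr[Z\ge0]\ge1/t$. If $\Delta=0$, then $Z=0$ always.

The expected load on a resource differs from that of $x$ by at most $1\le\varepsilon\Lambda/4$, and it is at most $\Lambda$. Chernoff's bound gives

$$\Pr[y\text{ is not balanced}]\le2t\exp(-\varepsilon^2\Lambda/48)\le\frac1{2t}.$$

Repeated sampling thus finds the required $y$ within $2t$ trials in expectation.

Now run the ellipsoid method on the system $w\cdot(y-x)\le-1$, which has one inequality for each balanced $y$. The procedure above returns a violated inequality for every $w$. After polynomially many calls, the collected inequalities are already infeasible [18], as in [5]. By Farkas' lemma, $x$ lies in the convex hull of the collected roundings, and a linear program finds the coefficients. □

### B. Single Copies with Oracle Access

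For $B=1$, the proof of Theorem 3 enumerates pairs of bids, which oracle access does not allow. When the scale of the values is known, additive penalties can supply the slack instead.

**Theorem 5.** *Consider the unit case with $B=1$ and oracle access. Suppose that each user's true and reported value for the set of all goods lies in $\{0\}\cup[1,U]$, where $U$ is public. Then there is a sure $O(\sqrt t\log2U)$-approximation that is truthful in expectation, is ex post individually rational, and runs in expected polynomial time.*

*Proof:* Use $P$, $\rho$ and $\sigma$ from Theorem 3, and set $J=\lceil\log_2 2U\rceil$. The range in Lemma 1 contains all allocations with at most one winner, with penalty zero. For $0\le j\le J$ it also contains $\lambda_j\sigma P$, where $\lambda_j=(J+j)/(2J)$, with penalty $2^j/J$.

Let $h$ be the highest value for the set of all goods. If $h=0$ the welfare claim is trivial, so assume $h\ge1$. Put $\Omega=\sigma\max_{x\in P}v\cdot x$. Branch $j$ has score $s_j=\lambda_j\Omega-2^j/J$. The argument for (3) gives

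$$\mathrm{OPT}\le\Omega/\sigma+4\rho h.$$

If a single winner is selected, then $h\ge s_0\ge\Omega/2-h$. Hence $h\ge\Omega/4$, and the ratio is $O(\rho)$.

Suppose instead that branch $j$ is selected. Its expected welfare is $W=\lambda_j\Omega\ge\max\{\Omega/2,h\}$. We claim that

$$h\le\Big(1-\frac1{2J}\Big)W. \tag{4}$$

If $\Omega\le2^{j+1}$, the penalty is at least $W/(2J)$, and (4) follows from $h\le s_j$. Otherwise $j=J$, because $s_{j+1}-s_j=(\Omega-2^{j+1})/(2J)$. Then $W=\Omega>4U\ge4h$, and (4) holds again.

Take $g=W/(130J)$, and let $x$ maximize $v\cdot x$ over $P$. We apply Theorem 1 to $\lambda_jx$. If $\beta<1$, the large options contribute at most $h$. By (4), the small options contribute at least $W/(2J)=65g$. So (2) holds, every outcome has value at least $g$, and the ratio is $O(\rho J)$. □

## VII. CONCLUSION

For explicit XOR bids, truthfulness in expectation is compatible with a welfare guarantee in every outcome. In multi-unit combinatorial auctions this guarantee matches the Lavi–Swamy ratios up to a constant factor at every supply, and it approaches one for logarithmic supply.

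Two questions remain open. We do not know whether the factor $\log 2U$ in Theorem 5 can be removed. We also do not know whether the greedy scheme in Theorem 2 can be replaced by an arbitrary verifier of the integrality gap.

## APPENDIX A
## PROOF OF LEMMA 2

*Proof:* We use a tail bound from [19]. Let $X$ be a sum of independent $[0,1]$ variables with mean $\mu$. For an integer $r\ge1$ and $s>r-1$,

$$\Pr[X\ge s]\le\frac{\mu^r}{s(s-1)\cdots(s-r+1)}. \tag{5}$$

To see this, let $S_j$ be the $j$-th elementary symmetric polynomial in the summands. Then $jS_j\ge(X-j+1)S_{j-1}$. So $X\ge s$ implies $r!\,S_r\ge s(s-1)\cdots(s-r+1)$. Since $\mathbb E[r!\,S_r]\le\mu^r$, Markov's inequality gives (5).

Let $\mathcal F$ be the family of all feasible sets of light options. Fix $z\in bP$ and a light option $e$. Let $X_k$ be the load of $R\setminus\{e\}$ on resource $k$, so that $\mathbb EX_k\le b\Lambda$.

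The option $e$ is selectable unless one of two events occurs. The first is that another option of the same user is sampled, which has probability at most $b$. The second is that $X_k+a_k(e)>\Lambda$ for some $k$ with $a_k(e)>0$. We bound the second using $r!\ge(r/\mathrm e)^r$.

*Unit case.* An overflow requires $X_k\ge B$. By (5) with $r=s=B$, this has probability at most $(\mathrm eb)^B$. The option uses fewer than $t/\rho\le\rho^B$ goods. The total failure probability is at most $b+(\mathrm eb\rho)^B\le\gamma$.

*General case.* If $a_k(e)\le1/2$, an overflow requires $X_k\ge B-1/2$. Apply (5) with $r=B$. The mean is at most $2bB$ and the denominator is at least $B!/2^B$, so the probability is at most $(4\mathrm eb)^B$. There are at most $t\le\rho^B$ such resources.

If $B=1$, then $t/\rho=1$ and $e$ has no big demand. If $B\ge2$, an overflow at a big demand requires $X_k\ge B-1$. The mean is at most $3b(B-1)$. By (5) with $r=s=B-1$, the probability is at most $(3\mathrm eb)^{B-1}$. There are fewer than $t/\rho\le\rho^{B-1}$ big demands.

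Since $4\mathrm eb\rho<1$, the total failure probability is at most

$$b+4\mathrm eb\rho+3\mathrm eb\rho\le\frac{1+7\mathrm e}{24}\,\gamma<\gamma.\qquad□$$

## APPENDIX B
## PROOF OF THEOREM 1

*Proof:* The vector $u$ with entries $1/N$ on the support is an average of singletons, so it lies in $P$. Thus $z=3\sigma x+2\sigma u\in bP$, and step 1 is valid.

**Correctness.** Every core has value at least $g$, and every output lies between a core $Y$ and a set $T\in\mathcal F$. For any table that passes step 4, option $e$ is output with probability $p_e+(q_e-p_e)=q_e$. It remains to bound the running time.

**Cores in Case A.** Here $p_e=q_e/\beta\le q_e$ for large options, and $p_e=0$ for the others.

We also need another description of the core of a row drawn by weight. Run independent Poisson processes of rates $q_e$ on the large options for one unit of time. Let $R_1$ be the set of options that arrive, and let $G$ be the event $R_1\ne\emptyset$. Then $\Pr[G]=1-\exp(-\beta)>0.6$. Given $G$, the first arrival has distribution $q_e/\beta$, which is that of the core.

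**Cores in Case B.** The small options with $q_e<1/N$ contribute at most $g$ to $v\cdot q$. By (2), $\mu=\mathbb E\,v(R_1)\ge16g$. The variance of $v(R_1)$ is at most $g\mu$, so Chebyshev's inequality gives

$$\Pr[v(R_1)<\mu/2]\le4g/\mu\le1/4.$$

Whether $e$ is selectable does not depend on whether $e$ is sampled. Hence the members of $R_1$ that are not selectable against $R_1$ have expected value at most $\gamma\mu$. Their value exceeds $\mu/4$ with probability at most $4\gamma$.

The greedy scan keeps all selectable members. So with probability at least $1-1/4-4\gamma>0.6$, we have $v(Y)\ge\mu/4\ge g$. Let $G$ be the event $v(Y)\ge g$. Each core takes fewer than two draws in expectation.

For an option eligible for $R_1$,

$$\mathbb Ep_e\le\frac{q_e/4}{0.6}\le\frac{q_e}2\le q_e-\frac{\sigma}{N}, \tag{6}$$

because $q_e\ge1/N$ and $\sigma\le1/2$. For every other option, $p_e=0$.

**Fillers.** In both cases, the core of a row drawn by weight is a subset of a set $R_1$ conditioned on an event $G$ with $\Pr[G]>0.6$. Before conditioning, $R_1$ contains each $e$ independently with probability at most $q_e$. The set $R_2$ is independent of $R_1$ and $G$.

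Thus $R_1\cup R_2$ contains each $e$ independently with probability at most $z_e$. Let $E_e$ be the event that $e$ is not selectable against this union. Then $\Pr[E_e]\le\gamma$, and $E_e$ is independent of the event $e\in R_2$. If $e\in R_2$ and $E_e$ does not occur, then $e\in T$. Consequently,

$$\mathbb E[p_e+p'_e]\ \ge\ r_e\Big(1-\frac{\gamma}{0.6}\Big)\ \ge\ q_e+\frac{\sigma}{N}. \tag{7}$$

**Verification.** The rows are independent. Their weights sum to one and are each at most $1/M$. By (6), (7) and Hoeffding's inequality, each of the $2N$ inequalities in step 4 fails with probability at most

$$\exp(-2M\sigma^2/N^2)\le(4N)^{-2}.$$

A table therefore passes with probability at least $7/8$. It has at most $NM$ rows, which gives the stated expected running time. □
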